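# Dissimilarity Bandits in Every Seminorm: Matching Bounds via Gaussian Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *dissimilarity bandit*, each of $K$ arms returns a noisy vector in $\mathbb R^d$, and the learner must find the two arms whose means are farthest apart in a known seminorm. The known upper bound grows linearly with $d$, while the known lower bound does not grow with $d$. We replace both with bounds in terms of Gaussian widths. We propose `Optimism and Witness for Dissimilarity` (`OWD`), whose confidence radii depend on neither $d$ nor $K$, and bound its sample complexity by a new index $HW$, a sum of one local Gaussian width per arm. We then prove two matching lower bounds. The first determines the minimax sample complexity, up to universal constants, for every seminorm when $K\ge 2^d$. It does the same for every $K$ and every differentiable norm when the gaps are small relative to the diameter. The second holds for every instance when the error probability is at most $1/K$. It shows that order $HW$ samples are necessary on an instance that has an equivalent seminorm and in which no direction is more competitive, up to a constant. Both rest on a thinning theorem for Gaussian processes.

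## 1 INTRODUCTION

In fixed-confidence *Best-Arm Identification* (BAI), a learner samples $K$ arms until it can name the best one with error probability at most $\delta$. For scalar rewards with gaps at least $\Delta_0$, the minimax cost has order $K\log(1/\delta)/\Delta_0^2$ (Even-Dar et al., 2002; Mannor and Tsitsiklis, 2004).

Battellani et al. (2024) introduced *dissimilarity bandits*, where observations are vectors and the target is the pair of arms with the most distant means. Their algorithm `SED` works for any seminorm. Up to logarithms of $K$ and of the gaps, it uses $HP\cdot\max\{d,\log(1/\delta)\}$ samples, where $HP$ sums the inverse squared gaps of the arms. Their lower bound is $HP\cdot\log(1/\delta)$ times the squared minimum of the seminorm on the Euclidean sphere, a factor that may be zero.

**Motivation** In the monitoring application of Battellani et al. (2024), observations are images. The dimension is then large and $\delta$ is moderate, so the term missing from the lower bound is the dominant one. Neither bound explains how this term depends on the seminorm or on the positions of the arms. We identify the geometric quantities that govern it.

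**Original Contributions** We provide:

- the `OWD` algorithm and an upper bound in terms of a new index $HW$. Even in the worst case, it replaces $d$ by $(\mathbb E\|G\|)^2$, with $G$ standard Gaussian, and removes the factor $\log K$ (Section 3);
- the minimax sample complexity, up to universal constants, for every seminorm when $K\ge2^d$, and for every differentiable norm and every $K$ at small relative gaps (Section 4.1);
- a lower bound showing that $HW$ is tight around every instance, in a local minimax sense that allows an equivalent seminorm (Section 4.2);
- a thinning theorem, which reduces the Gaussian widths of many sets at once (Section 4.3).

Section 5.3 states what remains undetermined. All proofs are in Appendix A.

## 2 PROBLEM FORMULATION

**Notation** We write $|x|$ for the Euclidean norm, $G$ for a standard Gaussian vector in $\mathbb R^d$, and $\gamma$ for its law. A bounded set $T$ has support function $h_T(x):=\sup_{v\in T}\langle v,x\rangle$ and *Gaussian width* $\omega(T):=\mathbb E\,h_T(G)$, with $\omega(\emptyset):=0$. The letters $c,C$ denote positive universal constants that may change between lines.

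There are $K\ge3$ arms. Pulling arm $i$ returns an independent draw from a distribution $\nu_i$ on $\mathbb R^d$ with mean $\mu_i$.

**Assumption 2.1** (Subgaussian Noise)**.** *For all $i$ and $u\in\mathbb R^d$, we have $\mathbb E_{x\sim\nu_i}\exp\langle u,x-\mu_i\rangle\le\exp(|u|^2/2)$.*

**Assumption 2.2** (Seminorm Dissimilarity)**.** *The dissimilarity of $\{i,j\}$ is $\|\mu_i-\mu_j\|$, for a known seminorm with $\max_{|x|=1}\|x\|=1$.*

Both normalizations only fix units. Assumption 2.1 covers the independent subgaussian components of Battellani et al. (2024). An instance is *Gaussian* if $\nu_i=\mathcal N(\mu_i,I_d)$. We define the dual ball and its width:
$$\mathcal V:=\{v:\langle v,x\rangle\le\|x\|\ \text{for all }x\},\qquad M:=\omega(\mathcal V)=\mathbb E\|G\|\le\sqrt d .$$

**Optimality** We assume that a unique pair $p^*=\{i^*,j^*\}$ attains the largest dissimilarity $w^*$. Arms outside $p^*$ are *suboptimal*, with gaps $\Delta_i:=w^*-\max_{j\ne i}\|\mu_i-\mu_j\|$. Let $\Delta:=\min_{i\notin p^*}\Delta_i$ and $\Delta_{i^*}=\Delta_{j^*}:=\Delta$. The index of Battellani et al. (2024) is $HP:=\sum_{i\notin p^*}\Delta_i^{-2}$.

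We refine the gaps by assigning one to each direction $v\in\mathcal V$:
$$g_{ij}(v):=w^*-\langle v,\mu_i-\mu_j\rangle,\qquad g_i(v):=\max\Big\{\Delta,\ \min_{j\ne i}g_{ij}(v)\Big\}.$$
Then $\min_vg_i(v)=\Delta_i$ and $g_i\le2w^*$. For $\{i,j\}\ne p^*$ we have $g_{ij}(v)=g_{ji}(-v)\ge\Delta$, and therefore
$$g_i(v)\le g_{ij}(v),\qquad g_j(-v)\le g_{ij}(v).\tag{1}$$

**Best-Arm Identification Framework** An algorithm pulls arms adaptively, stops after $\tau$ pulls, and returns a pair. It is *$\delta$-correct* for a seminorm if, on every instance, it returns a non-optimal pair with probability at most $\delta$. Throughout, $\delta\le1/100$.

## 3 ALGORITHM

`OWD` keeps a count $n_i$ and a sample mean $\widehat\mu_i$ for each arm. It uses the radius and the optimistic score
$$b(n):=2\sqrt{\frac{\log(8\log_2^2(2n)/\delta)}{n}},\qquad U_{\{i,j\}}:=\max_{v\in\mathcal V}\Big\{\langle v,\widehat\mu_i-\widehat\mu_j\rangle+|v|\big(b(n_i)+b(n_j)\big)\Big\}.$$

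> **Algorithm 1** `OWD`
>
> **Input:** confidence $\delta$. Only Lines 1, 3 and 7 update $n_i$ and $\widehat\mu_i$.
>
> 1. Pull each arm once.
> 2. For epochs $k=1,2,\dots$, set $B=2^k$ and run Lines 3–7.
> 3. Repeat $B$ times: pull both arms of a pair maximizing $U$.
> 4. Let $p=\{i,j\}$ be the pair chosen most often in Line 3 of this epoch.
> 5. Pull $i$ and $j$ a further $B$ times each. Let $y$ be the difference of the two batch means, and choose $v\in\mathcal V$ with $\langle v,y\rangle=\|y\|$.
> 6. Obtain $y'$ in the same way from two new batches, and set $L=\langle v,y'\rangle-|v|\,b(B)$.
> 7. Repeat $B$ times: let $q$ maximize $U_q$ over $q\ne p$. If $U_q<L$, **return** $p$. Otherwise pull both arms of $q$.

When $d$ is large, a ball of radius $b(n_i)$ around $\widehat\mu_i$ typically misses $\mu_i$. This does no harm. We only need the score of the optimal pair to be optimistic, and that follows from concentration along one fixed direction. The lower estimate $L$ is also one-dimensional, because the *witness* $v$ is chosen before $y'$ is observed.

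### 3.1 Efficient Implementation

Computing $U$ may be hard for some seminorms. The *efficient variant* replaces $|v|$ by its upper bound $1$ in both $U$ and $L$. Its score is $\|\widehat\mu_i-\widehat\mu_j\|+b(n_i)+b(n_j)$. It needs $O(K)$ seminorm evaluations per pull and one subgradient per epoch.

### 3.2 Sample Complexity Analysis

For each arm, we weight every direction by its own gap:
$$\phi_i(x):=\max_{v\in\mathcal V}\frac{\langle v,x\rangle}{g_i(v)},\qquad W_i:=\mathbb E\,\phi_i(G),\qquad R_i:=\max_{v\in\mathcal V}\frac{|v|}{g_i(v)} .$$
A suboptimal arm ties with the optimal pair when it is moved by a vector $x$ with $\phi_i(x)=1$. Hence $1/R_i$ is the length of the shortest such move, and $1/W_i$ is the scale at which a Gaussian move has this effect. Our *complexity index* is
$$HW(\delta):=\sum_{i=1}^K\Big(W_i^2+R_i^2\log\frac1\delta\Big).$$

**Theorem 3.1.** *With probability at least $1-\delta$, `OWD` returns $p^*$ and*
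$$\tau\le C\Big(K+HW(\delta)+\sum_{i=1}^KR_i^2\log\log(e+R_i)\Big).$$
*The same holds for the efficient variant, with each $R_i$ replaced by $1/\Delta_i$.*

Since $W_i\le M/\Delta_i$ and $R_i\le1/\Delta_i$, for both variants
$$HW(\delta)\le3\,HP\cdot\big(M^2+\log(1/\delta)\big).\tag{2}$$
The index can be much smaller than this, because directions with a large gap contribute little to $W_i$.

## 4 LOWER BOUNDS

The lower bounds hold for all adaptive algorithms, including those designed for one seminorm and given unlimited computation.

### 4.1 Every Seminorm

Define
$$M_K:=\sup\ \omega(\{v_1,\dots,v_K\}),$$
where $v_j$ is the gradient of the seminorm at a point of differentiability $z_j$, subject to $\|z_j\|=1$ and $\|z_j-z_k\|<1$ for all $j,k$. This is the largest width of a set of directions along which one arm can face $K$ equally distant partners that are closer to each other.

**Theorem 4.1.** *For every seminorm, all $K\ge3$, $\Delta_0>0$ and $D\ge0$, and every $\delta$-correct algorithm, there is a Gaussian instance with $\Delta\ge\Delta_0$ and $w^*\ge D$ on which*
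$$\mathbb P\Big(\tau\ge\frac{cK}{\Delta_0^2}\Big(M_K^2+\log\frac1\delta\Big)\Big)\ge\frac12 .$$

**Lemma 4.2.** *For every seminorm,*
$$cM\sqrt{\min\{1,(\log K)/d\}}-C\ \le\ M_K\ \le\ \min\{M,\sqrt{2\log K}\}.$$

Let $\tau^*$ be the least $n$ such that some $\delta$-correct algorithm stops within $n$ pulls, with probability at least $1-\delta$, on every instance with $\Delta\ge\Delta_0$ and $w^*\ge D$.

**Theorem 4.3** (Minimax Sample Complexity)**.** *Let $\Delta_0\le1$. The following hold with universal constants in $\Theta(\cdot)$.*

*(a) For every seminorm, every $K\ge2^d$ and every $D\ge0$,*
$$\tau^*=\Theta\Big(\frac K{\Delta_0^2}\Big((\mathbb E\|G\|)^2+\log\frac1\delta\Big)\Big).$$

*(b) For every norm that is differentiable away from $0$ and every $K\ge3$, there is $D_0$, depending on the norm and on $K$, such that for all $D\ge D_0\Delta_0$,*
$$\tau^*=\Theta\Big(\frac K{\Delta_0^2}\Big(M_K^2+\log\frac1\delta\Big)\Big).$$

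### 4.2 Every Instance

We next compare an instance with those in which no direction is more competitive. Primes denote the quantities of the second instance, whose seminorm is not renormalized.

**Definition 4.1** (Sub-instance)**.** *We call $(\|\cdot\|',\mu')$ a $\kappa$-sub-instance of $(\|\cdot\|,\mu)$ if:*

- *$\kappa\|\cdot\|\le\|\cdot\|'\le\|\cdot\|$;*
- *both instances have the same unique optimal pair;*
- *$g_i'(v)\ge\kappa\,g_i(v)$ for every arm $i$ and every $v\in\mathcal V'$.*

A sub-instance has $W_i'\le W_i/\kappa$ and $R_i'\le R_i/\kappa$. The bound of Theorem 3.1 for `OWD` does not use the normalization of the seminorm. It therefore covers all sub-instances, up to a factor depending on $\kappa$. The next result is the converse.

**Theorem 4.4.** *There is a universal $\kappa>0$ with the following property. For every seminorm, every $\mu$ with a unique optimal pair, and every $\delta\le\min\{1/100,1/K\}$, there is a seminorm $\|\cdot\|'$ such that every algorithm that is $\delta$-correct for $\|\cdot\|'$ satisfies*
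$$\mathbb P\big(\tau\ge c\,HW(\delta)\big)\ge\tfrac12$$
*on some Gaussian $\kappa$-sub-instance $(\|\cdot\|',\mu')$. Here $HW(\delta)$ is the index of the original instance.*

Thus the worst-case cost over the sub-instances of any given instance has order $HW(\delta)$, up to the initial $K$ pulls and the iterated logarithm. The proof shows that the part $\log(1/\delta)\sum_{i\notin p^*}R_i^2$ is necessary on the original instance itself.

### 4.3 Thinning a Gaussian Process

To obtain the width terms, we need two priors on the mean of an arm. They must be hard to distinguish, and yet lead to different answers. The following result supplies them.

**Theorem 4.5** (Thinning)**.** *There is a universal $c_0\in(0,1/4]$ such that, for every $\epsilon\in(0,1)$, there are $s\in(0,1/2)$ and $A\ge1$, depending only on $\epsilon$, for which the following holds.*

*Let $T,S_1,S_2,\dots$ be subsets of the Euclidean unit ball with $\omega(T)\ge A$, and let $\gamma(\mathcal E)\ge0.999$. Then there are a finite $T'\subseteq T$ and a probability measure $\pi$ on $\mathcal E$ such that, for $\zeta\sim\pi$:*

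1. *$h_{T'}(\zeta)\ge c_0\,\omega(T)$ almost surely;*
2. *$\omega(S_m\cap T')\le\epsilon\,\omega(S_m)+A\sqrt{\log(m+1)}$ for every $m$;*
3. *the laws of $s\zeta+G$ and $sG'+G$ are within $0.01$ in total variation, where $G'\sim\gamma$ and all variables are independent.*

Taking $S_1=T$, the function $h_{T'}$ is small at a Gaussian vector and large at $\zeta$, although the two look alike under noise. Since Item 2 holds for many sets at once, we can make many arms hard simultaneously using a single seminorm.

## 5 DISCUSSION

Table 1 evaluates Theorem 4.3(a) for some common dissimilarities.

| Dissimilarity (normalized) | Bound for `SED` | Minimax order (**ours**) |
|---|---|---|
| $\ell_p$, $1\le p\le2$ | $\max\{d,\log K\}$ | $d$ |
| $\ell_p$, fixed $2<p<\infty$ | $\max\{d,\log K\}$ | $d^{2/p}$ |
| $\ell_\infty$ | $\max\{d,\log K\}$ | $\log(2d)$ |
| Spectral norm, $\sqrt d\times\sqrt d$ matrices | $\max\{d,\log K\}$ | $\sqrt d$ |

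Table 1: Pulls per arm for $K\ge2^d$, at constant $\delta$ and $\Delta_0$.

### 5.1 One-Dimensional Case

For $d=1$, Equation (2) gives $HW(\delta)=O(HP\log(1/\delta))$. So `OWD` attains the order obtained by running lil'UCB (Jamieson et al., 2014) once for the maximum and once for the minimum, without using that decomposition.

### 5.2 Multi-Dimensional Case

For $\ell_p$ with $1<p\le2$, Lemma 4.2 shows that $1+M_K^2$ has order $\min\{d,\log K\}$. The factor $\log K$, which scalar BAI avoids, is thus necessary for pairs until it reaches $d$. The next example shows what the local widths gain over Equation (2).

**Example 5.1.** *Consider the Euclidean norm. If $g_i(v)<w^*$, then $v$ is within $\sqrt{2g_i(v)/w^*}$ of one of the unit vectors $(\mu_i-\mu_j)/|\mu_i-\mu_j|$. Otherwise, it is within that distance of $0$. Hence*
$$W_i\le\frac{\sqrt{2\log K}}{\Delta_i}+\sqrt{\frac{2d}{w^*\Delta_i}} .$$
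*The dimension enters the cost of arm $i$ as $d/(w^*\Delta_i)$, rather than $d/\Delta_i^2$.*

### 5.3 Scope of the Lower Bounds

Some condition on $K$ is needed in Theorem 4.3(a), and so is the change of seminorm in Theorem 4.4. Indeed, the Euclidean norm of a Gaussian mean can be estimated from $n$ samples with squared error $O(\sqrt d/n)$ (Collier et al., 2020, Theorem 3). Medians and a union bound then separate the pairs with $O(\sqrt d\log(K/\delta)/\Delta^2)$ pulls per arm.

Our results show that such savings disappear when there are many arms, or when the norm is replaced by a suitable equivalent one. We do not determine the rate for a fixed seminorm with few arms outside the regime of Theorem 4.3(b). That case involves the problem of estimating the value of an arbitrary norm.

## 6 RELATED WORKS

**Pure Exploration** The closest work is Battellani et al. (2024), from which we take the setting and the idea of charging one term per arm. Optimism without a union bound over arms is due to Jamieson et al. (2014), and separating search from verification follows Karnin (2016). Our $\log(1/\delta)$ lower bounds use the usual change of measure (Kaufmann et al., 2016). Katz-Samuels et al. (2020) introduced Gaussian-width upper bounds for linear and combinatorial bandits. Maiti et al. (2026) show that a Gaussian width governs non-adaptive identification in linear bandits, where adaptivity can improve on it polynomially.

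**Functional Estimation** The rates for estimating an $\ell_p$ norm depend on whether $p$ is an even integer (Lepski et al., 1999; Cai and Low, 2011; Collier et al., 2020). Blanchard et al. (2018) show that testing a convex hypothesis in Euclidean distance can be as hard as estimation, up to logarithms. Meisami (2026) obtains related results for the optimal value of a linear bandit. We share their method of two priors. Their priors match moments coordinate by coordinate, whereas ours apply to arbitrary sets and lose only constants.

**Gaussian Processes** Theorem 4.5 combines the ultrametric subsets of Talagrand (1987), the second-moment method for percolation on trees (Lyons, 1992), and hypercontractivity (Nelson, 1973). Its third item is a multiscale form of soft covering (Wyner, 1975). The link between hypercontractivity and loss of information goes back to Ahlswede and Gács (1976).

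## 7 CONCLUSION

We bounded the sample complexity of dissimilarity bandits by a sum of local Gaussian widths, using an algorithm with dimension-free confidence radii. We proved matching lower bounds for every seminorm in the minimax sense, and around every instance in a local sense. Open directions include the regime of Section 5.3, removing the condition $\delta\le1/K$ from Theorem 4.4, and objectives that involve more than two arms.

## A Proofs

We use the following published results.

- **(F1) Gaussian concentration.** If $\psi$ is $r$-Lipschitz, then $\psi(G)-\mathbb E\psi(G)$ is $r^2$-subgaussian, and so has variance at most $r^2$. For $N$ such functions, $\mathbb E\max_j\psi_j(G)\le\max_j\mathbb E\psi_j(G)+r\sqrt{2\log N}$.
- **(F2) Majorizing measures** (Talagrand, 2014, Chapter 2). Every finite $S\subset\mathbb R^d$ has partitions $\mathcal Q_0,\mathcal Q_1,\dots$ with $|\mathcal Q_l|\le2^{2^l}$ and $\sum_l2^{l/2}\operatorname{diam}Q_l(v)\le C\omega(S)$ for all $v\in S$. Here $Q_l(v)$ is the cell containing $v$.
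- **(F3) Subgaussian comparison** (Vershynin, 2018, Sections 8.5–8.6). If $\mathbb Ee^{\langle u,X\rangle}\le e^{|u|^2/2}$ for all $u$, and $0\in T\subseteq\{|v|\le r\}$, then $(\mathbb E\,h_T(X)^a)^{1/a}\le C(\omega(T)+r\sqrt a)$ for all $a\ge1$.
- **(F4) Ultrametric subsets** (Talagrand, 1987; see Mendel and Naor, 2013, Theorem 1.10, together with the equivalence of $\gamma_2$ and $\omega$). There are universal $c_0\in(0,1/4]$ and $\Lambda\ge1$ such that every finite $T_0\subset\mathbb R^d$ has a subset $T_1$ with $\omega(T_1)\ge4c_0\omega(T_0)$, carrying an ultrametric $\varrho$ with $|u-v|\le\varrho(u,v)\le\Lambda|u-v|$.
- **(F5) Hypercontractivity** (Nelson, 1973). Let $P_sF(y):=\mathbb EF(sy+\sqrt{1-s^2}\,G)$. Then $\|P_sF\|_{L^2(\gamma)}\le\|F\|_{L^{1+s^2}(\gamma)}$. In particular, $\|P_s\mathbf 1_E\|_{L^2(\gamma)}^2\le\gamma(E)^{2-2s^2}$.

We write $\theta^*:=\mu_{i^*}-\mu_{j^*}$ and fix $v^*\in\mathcal V$ with $\langle v^*,\theta^*\rangle=w^*$.

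### A.1 Proof of Theorem 3.1

Let $\eta(v)=|v|$ for `OWD` and $\eta(v)=1$ for the efficient variant. In this proof, $R_i:=\max_v\eta(v)/g_i(v)$, which equals $1/\Delta_i$ for the variant. Draw all observations in advance: one sequence per arm for Lines 1, 3 and 7, and separate batches per arm and epoch for Lines 5 and 6. Let $e_i(n)$ be the value of $\widehat\mu_i-\mu_i$ when $n_i=n$.

*Step 1: correctness.* Let $Z_n$ be the partial sums of independent centered $1$-subgaussian variables. By the maximal inequality, $Z_n>nb(n)$ for some $n\in[2^{m-1},2^m)$ with probability at most $\delta/(8m^2)$. Apply this to arm $i^*$ in direction $-v^*$ and to arm $j^*$ in direction $v^*$. Outside these events, $U_{p^*}\ge w^*$ at all times.

In epoch $k$, condition on $p$ and $v$. Then $L>\langle v,\mu_i-\mu_j\rangle$ has probability at most $e^{-Bb(B)^2/4}=\delta/(8(k+1)^2)$. All these probabilities sum to at most $\frac\delta8(\frac{\pi^2}2-1)<\delta/2$. So, with probability at least $1-\delta/2$,
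$$L\le w^*\le U_{p^*}\quad\text{at all times.}\tag{3}$$
Under (3), Line 7 cannot return a pair other than $p^*$.

*Step 2: arms settle.* Let $N_i'$ be the last $n$ with $\phi_i(e_i(n))>1/16$, and $N_i''$ the last $n$ with $R_ib(n)>1/16$. Each is zero if there is no such $n$. Put $N_i:=\max\{N_i',N_i''\}$ and $N:=\sum_iN_i$. The definition of $b$ gives
$$N_i''\le CR_i^2\big(\log(1/\delta)+\log\log(e+R_i)\big).$$

Let $a:=4\log(20/\delta)$. The sequence $e_i(n)$ is a reverse martingale, and $\phi_i^a$ is convex and nonnegative. Doob's inequality and (F3) give
$$\mathbb P(N_i'\ge n)\le16^a\,\mathbb E\,\phi_i(e_i(n))^a\le(H_i/n)^{a/2},\qquad H_i:=C(W_i^2+aR_i^2).\tag{4}$$
Integrating, $\mathbb E(N_i')^{a/4}\le2H_i^{a/4}$. By Minkowski's and Markov's inequalities, $\sum_iN_i'\le2e\sum_iH_i$ with probability at least $1-\delta/20$.

Suppose that $\{i,j\}\ne p^*$, $n_i>N_i$ and $n_j>N_j$. By (1),
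$$U_{\{i,j\}}\le\max_{v\in\mathcal V}\Big\{w^*-g_{ij}(v)+\frac{g_i(v)+g_j(-v)}8\Big\}\le w^*-\frac34\Delta .$$
Hence, over the whole run, Lines 3 and 7 pull a non-optimal pair with score above $w^*-\frac34\Delta$ at most $N$ times.

*Step 3: stopping.* Consider the first epoch with $B>4e\sum_iH_i+2\sum_iN_i''$. This epoch is deterministic, and $B>2N$ on the event of Step 2. By (3), every pair chosen in Line 3 has score at least $w^*$. Thus $p=p^*$, and we may take $(i,j)=(i^*,j^*)$.

The last inequality in (4) also applies to the error $x$ of each of the four batches and to $-x$. With probability at least $1-8\delta/20$, all four errors satisfy $\phi_l(\pm x)\le1/16$, where $l$ is the arm concerned. Then, for every $u\in\mathcal V$,
$$|\langle u,y-\theta^*\rangle|,\ |\langle u,y'-\theta^*\rangle|\ \le\ \frac{g_{i^*}(u)+g_{j^*}(-u)}{16}\ \le\ \frac{\max\{\Delta,g_{i^*j^*}(u)\}}8 .$$
Since $\langle v,y\rangle\ge\langle v^*,y\rangle$, we get $g_{i^*j^*}(v)\le\frac18\max\{\Delta,g_{i^*j^*}(v)\}+\frac\Delta8$, and so $g_{i^*j^*}(v)\le\Delta/4$. It follows that $g_{i^*}(v)=\Delta$ and $\eta(v)b(B)\le\Delta R_{i^*}b(B)\le\Delta/16$. Therefore
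$$L\ge w^*-\tfrac\Delta4-\tfrac\Delta8-\tfrac\Delta{16}>w^*-\tfrac34\Delta .$$
By Step 2, Line 7 returns within $N+1\le B$ iterations. An epoch with budget $B$ uses at most $8B$ pulls, so $\tau\le K+16B$. The failure probabilities sum to less than $\delta$. ∎

### A.2 Proof of Theorem 4.5

*Step 1: a random subset.* Choose a finite $T_0\subseteq T$ with $\omega(T_0)\ge\omega(T)/2$. By (F4), we obtain $(T_1,\varrho)$ with $\omega(T_1)\ge2c_0\omega(T)$. Let $v(x)$ be the almost surely unique maximizer of $\langle v,x\rangle$ over $T_1$. Delete the points that are maximizers with probability zero, which leaves $h_{T_1}$ unchanged.

The distinct closed $\varrho$-balls form a tree under inclusion. Its root is $T_1$ and its leaves are the points. For a ball $B$, with parent $B^+$, define
$$E_B:=\{x:v(x)\in B\},\qquad\nu(B):=\gamma(E_B),\qquad\beta(B):=\min\{1,\lambda\,\nu(B)^{1-3s^2}\},$$
where $\lambda:=10^6/s^2$. Open each non-root ball independently with probability $\beta(B)/\beta(B^+)$. A ball *survives* if it and all its non-root ancestors are open, which has probability $\beta(B)$. Let $T'$ be the set of surviving leaves, and let
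$$F:=\sum_{v\in T'}\mathbf 1_{E_{\{v\}}}/\beta(\{v\}).$$

*Step 2: Items 1 and 3.* Averaging over the percolation, $\mathbb EF(x)=1$. Moreover, $\mathbb EF(x)F(y)=1/\beta(B)$, where $B$ is the smallest ball containing $v(x)$ and $v(y)$. Telescoping along the tree,
$$\mathbb EF(x)F(y)=1+\sum_{B\ne T_1}a_B\mathbf 1_{E_B}(x)\mathbf 1_{E_B}(y),$$
where
$$a_B:=\frac1{\beta(B)}-\frac1{\beta(B^+)}\le\frac1\lambda\int_{\nu(B)}^{\nu(B^+)}z^{3s^2-2}\,dz .$$
Along each path from a leaf to the root, these intervals do not overlap. By (F5),
$$\mathbb E\|P_sF-1\|_{L^2(\gamma)}^2\le\sum_{B\ne T_1}a_B\,\nu(B)^{2-2s^2}=\sum_{v\in T_1}\nu(\{v\})\sum_{v\in B\ne T_1}a_B\,\nu(B)^{1-2s^2}\le\frac1\lambda\int_0^1z^{s^2-1}dz=10^{-6}.$$

Let $\mathcal E':=\mathcal E\cap\{h_{T_1}\ge c_0\omega(T)\}$ and $\widetilde F:=F\mathbf 1_{\mathcal E'}$. For $A$ large, (F1) gives $\gamma(\mathcal E')\ge0.998$. Thus $\mathbb E\|P_s\widetilde F-1\|_{L^1(\gamma)}\le0.003$, and this norm is at most $0.009$ with probability at least $2/3$. On that event, $|\int\widetilde Fd\gamma-1|\le0.009$, and we let $\pi$ be the normalization of $\widetilde F\,d\gamma$.

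The variable $s\zeta+\sqrt{1-s^2}\,G$ has density $P_s\widetilde F/\int\widetilde Fd\gamma$ with respect to $\gamma$. Its law is therefore within $0.009$ of $\gamma$ in total variation. Adding independent $\mathcal N(0,s^2I_d)$ noise gives Item 3. Almost surely $v(\zeta)\in T'$ and $\zeta\in\mathcal E'$, which gives Item 1.

*Step 3: few balls survive.* Fix $m$ with $S:=S_m\cap T_1\ne\emptyset$, and take the partitions of $S$ from (F2). For $Q\in\mathcal Q_l$, let $r_l(Q)$ be the smallest element of $\{2^{1-j}\Lambda:0\le j\le l\}$ that is at least $\Lambda\operatorname{diam}Q$. Then
$$r_l(Q)\le2\Lambda(\operatorname{diam}Q+2^{-l}).\tag{5}$$
The cell $Q$ lies in a $\varrho$-ball of radius $r_l(Q)$, whose Euclidean diameter is at most $r_l(Q)$. Let $\mathcal B_l$ be the set of these balls.

Balls of equal radius are equal or disjoint, so $\sum_{B\in\mathcal B_l}\nu(B)\le l+1$. By Hölder's inequality, the number $Y_{m,l}$ of surviving balls in $\mathcal B_l$ satisfies
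$$\mathbb EY_{m,l}\le\lambda\sum_{B\in\mathcal B_l}\nu(B)^{1-3s^2}\le\lambda(l+1)\,2^{3s^22^l}.$$
By Markov's inequality, $Y_{m,l}\le10m^2(l+1)^2\,\mathbb EY_{m,l}$ for all $m,l$, except with probability $(\pi^2/6)^2/10<1/3$. Fix an outcome on which this and the event of Step 2 both hold.

There is $C_s$, depending only on $s$, such that $2^l\ge C_s\log(m+1)$ implies both $s^22^l\ge1$ and $Y_{m,l}\le\exp(4s^22^l)$. Let $l_0$ be the first such level.

*Step 4: chaining.* Choose a representative point in each ball. For $v\in S\cap T'$, let $v^{(l)}$ represent the ball attached to $Q_l(v)$. This ball contains $v$, so it survives. Thus $v^{(l)}$ takes at most $\exp(4s^22^l)$ values for $l\ge l_0$, and $|v-v^{(l)}|\le r_l(Q_l(v))\to0$.

The increments $v^{(l)}-v^{(l-1)}$ take at most $\exp(8s^22^l)$ values. For $z\ge6$, a union bound shows that, except with probability $2e^{-z^2/2}$,
$$\langle v^{(l)}-v^{(l-1)},G\rangle\le z\,s\,2^{l/2}\,|v^{(l)}-v^{(l-1)}|\qquad\text{for all }v\text{ and }l>l_0 .$$
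Sum over $l$, use (5) and (F2), and bound the term $\langle v^{(l_0)},G\rangle$ by (F1). This gives
$$\omega(S\cap T')\le\sqrt{8s^22^{l_0}}+Cs\Lambda\,(\omega(S)+1).$$
Choose $s$ with $Cs\Lambda\le\epsilon$. Since $2^{l_0}\le2C_s\log(m+1)$, Item 2 follows for $A$ large enough. ∎

### A.3 From Priors to Pulls

From now on we apply Theorem 4.5 with $\epsilon:=c_0/128$, so $s$ and $A$ are universal constants. Unless specified, $\mathcal E=\mathbb R^d$.

**Lemma A.1.** *Let the arms be Gaussian, with independent means $\mu_i\sim\Pi_i$ under which $p$ is almost surely the unique optimal pair. Let $I$ be a set of arms. For each $i\in I$, let $\Pi_i'$ be such that $p$ is almost surely not optimal when $\Pi_i$ alone is replaced by $\Pi_i'$. Suppose that each $i\in I$ is of one of two types:*

*(a) $\Pi_i$ and $\Pi_i'$ are point masses at Euclidean distance $r_i$, and $n_i:=\log(1/\delta)/(5r_i^2)$.*

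*(b) $\Pi_i$ and $\Pi_i'$ are laws of $\bar\mu_i+\alpha_i\zeta$, and $n_i:=s^2/\alpha_i^2$. For one of them, $\zeta$ has a law $\pi$ from Theorem 4.5. For the other, $\zeta$ has law $\gamma$ conditioned on a set of measure at least $0.99$.*

*Then every $\delta$-correct algorithm satisfies $\mathbb P_\mu(\tau\ge\frac12\sum_{i\in I}n_i)\ge\frac12$ on a set of $\mu$ of positive prior probability.*

*Proof.* We first note that a non-optimal $p$ is returned with probability at most $\delta$ even when there are ties. Indeed, means with a unique optimal pair are dense, $p$ stays non-optimal nearby, and the probability of returning $p$ within $n$ pulls is continuous in the means.

Let $\mathbb P$ be the law under the prior, and $\mathbb P_i$ the law after replacing $\Pi_i$. Let $E_i$ be the event that $p$ is returned with at most $n_i$ pulls of arm $i$. Then $\mathbb P_i(E_i)\le\delta$. This event depends on arm $i$ only through its first $\lfloor n_i\rfloor$ observations. All other inputs are independent of these and have the same law under $\mathbb P$ and $\mathbb P_i$.

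In case (a), Cauchy–Schwarz gives $\mathbb P(E_i)\le(\delta e^{n_ir_i^2})^{1/2}=\delta^{2/5}\le1/5$. In case (b), the observations can be simulated from $\mu_i+G/\sqrt{n_i}$, which is an affine image of $s\zeta+G$. So $\mathbb P(E_i)\le\delta+0.02\le1/5$.

If $p$ is returned and $\tau<\frac12\sum n_i$, then $\sum n_i\mathbf 1_{E_i}\ge\frac12\sum n_i$. By Markov's inequality, this has probability at most $2/5$. Hence $\mathbb P(\tau<\frac12\sum n_i)\le2/5+\delta<1/2$. ∎

### A.4 Proofs for Section 4.1

**Proof of Theorem 4.1.** It suffices to prove each of the two terms separately. We may increase $D$.

*The confidence term.* Take $u$ with $|u|=\|u\|=1$, and $D\ge\Delta_0$. Put one arm at $-Du$, one at $\Delta_0u$, and the others at $0$. All gaps are at least $\Delta_0$. Moving any arm from $0$ to $2\Delta_0u$ changes the optimal pair. Lemma A.1(a) gives $cK\log(1/\delta)/\Delta_0^2$.

*The width term.* By the previous paragraph, we may assume that $M_K$, and hence $K$, exceeds a large constant. Take a family in the definition of $M_K$ with width at least $M_K/2$. Split it into four groups of size at most $\lceil K/4\rceil$. By (F1), one group $T$ has $\omega(T)\ge M_K/4$.

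Apply Theorem 4.5 with $S_1=T$. Relabel so that $T'=\{v_1,\dots,v_N\}$, with corresponding points $z_1,\dots,z_N$. Let $a:=2\Delta_0$ and $\alpha:=4a/(c_0\omega(T))$. We use three kinds of arms:

- $N$ *anchors*, at $-(D+a)z_1$ and at $-Dz_j$ for $2\le j\le N$;
- one *leader*, at $2az_1$;
- the remaining arms, at least $K/2$ of them, with independent means $\alpha\zeta$.

Here $\zeta$ has law $\gamma$ conditioned on a bounded subset of $\{h_{T'}\le c_0\omega(T)/4\}$ of measure at least $0.99$. Such a subset exists by Item 2 and (F1).

The leader and the first anchor have dissimilarity $D+3a$. The leader and any other anchor have dissimilarity at most $D+2a$. By differentiability, $\|Dz_j+x\|=D+\langle v_j,x\rangle+o(1)$ as $D\to\infty$, uniformly for bounded $x$. So a remaining arm and an anchor have dissimilarity at most $D+2a+o(1)$.

Two anchors have dissimilarity at most $D\max_{j,k}\|z_j-z_k\|+a$, where the maximum is below $1$. All other pairs have bounded dissimilarity. For large $D$, the leader and the first anchor are thus optimal, and all gaps are at least $a/2=\Delta_0$.

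Now let one remaining arm use $\zeta\sim\pi$ instead. By Item 1, $\langle v_j,\alpha\zeta\rangle\ge4a$ for some $j$. This arm and anchor $j$ have dissimilarity at least $D+4a$. Lemma A.1(b) gives the bound $cK/\alpha^2\ge cKM_K^2/\Delta_0^2$. ∎

**Proof of Lemma 4.2.** The upper bound holds because the gradients are at most $K$ points of $\mathcal V$. For the lower bound, we may assume that $M$ and $K$ are large, since $M\le\sqrt d$.

Let $G'$ be an independent copy of $G$, let $\rho:=1/32$, and let $V$ be the gradient of the seminorm at $X:=G+\rho G'$. Since $\mathbb E[G'\mid X]=\rho X/(1+\rho^2)$ and $\langle V,X\rangle=\|X\|$,
$$\mathbb E\langle V,G'\rangle=\rho M/\sqrt{1+\rho^2}.$$
By (F1), the event $\mathcal A:=\{\|G\|\ge M/2,\ \|G'\|\le2M\}$ fails with probability at most $5/M^2$. Hence $\mathbb E[\|G'\|\mathbf 1_{\mathcal A^c}]\le4$. So there is $y$ with $\|y\|\ge M/2$ and
$$\mathbb E[\langle V,G'\rangle\mathbf 1_{\mathcal A}\mid G=y]\ge M/64+1 .$$

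Let $Z$ consist of the points $x/\|x\|$, where $x$ is a point of differentiability with $\|x-y\|\le M/16$. Each is within $2\|x-y\|/\|y\|\le1/4$ of $y/\|y\|$, so $Z$ has diameter at most $1/2$ in the seminorm. Let $S$ be the set of gradients on $Z$. Given $G=y$, bound $h_{S}(G')$ from below by $\langle V,G'\rangle$ on $\mathcal A$, and by one fixed element of $S$ elsewhere. This gives $\omega(S)\ge M/64$.

Let $k:=\min\{d,\lfloor\log_{257}K\rfloor\}$, and let $P$ project onto a uniformly random $k$-dimensional subspace. By rotation invariance, $\mathbb E\,\omega(PQ)=\chi\,\omega(Q)$ for every bounded $Q$, with $\chi\ge c\sqrt{k/d}$. So some $P$ satisfies
$$\omega(PS)-\omega(P\mathcal V)/128\ge\chi M/128 .$$
The volume bound for nets gives $T\subseteq S$ with $|T|\le257^k\le K$ and $PS\subseteq PT+P\mathcal V/128$. Hence $M_K\ge\omega(T)\ge\omega(PT)\ge\chi M/128$. ∎

**Proof of Theorem 4.3.** The lower bounds follow from Theorem 4.1 and Lemma 4.2.

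For the upper bounds, let $m:=\lceil\Delta_0^{-2}\rceil$. Run `OWD` with each pull replaced by the sum of $m$ pulls divided by $\sqrt m$. Assumption 2.1 is preserved, and every $g_i$ is multiplied by $\sqrt m$. In particular, the new $R_i$ are at most $1$. Theorem 3.1 gives
$$\tau\le CK\Delta_0^{-2}\Big(\max_i(\Delta_0W_i)^2+\log\frac1\delta\Big).$$
Since $\Delta_0W_i\le M$, part (a) follows.

For (b), we first show that $M_K$ is unchanged if we allow $\|z_j-z_k\|\le1$. Given such unit vectors, let $u$ be their average and let $\rho>0$. Since $\langle v_j,z_k\rangle\ge0$ and $\langle v_j,z_j\rangle=1$, we have $\lambda_j:=\|z_j+\rho u\|>1$. For $\lambda_j\le\lambda_k$, the unit vectors $z_j':=(z_j+\rho u)/\lambda_j$ satisfy
$$\|z_j'-z_k'\|\le\frac1{\lambda_k}+\lambda_j\Big(\frac1{\lambda_j}-\frac1{\lambda_k}\Big)=1-\frac{\lambda_j-1}{\lambda_k}<1 .$$
The gradient of a differentiable norm is continuous away from $0$, so we can let $\rho\to0$.

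Next, there is $t_0>0$ such that, whenever $\|y_j\|\le1$ and $\|y_j-y_k\|\le1$ for all $j,k<K$,
$$\omega\big(\{v\in\mathcal V:\max_j\langle v,y_j\rangle\ge1-t_0\}\big)\le M_K+1 .$$
Otherwise, take counterexamples with $t_0\to0$ along which the $y_j$ converge. All limit points of these sets are gradients at those limiting $y_j$ that have norm one. By Fatou's lemma and the previous paragraph, the widths have limit superior at most $M_K$, a contradiction.

Apply this with $y_j=(\mu_i-\mu_j)/w^*$, for $j\ne i$. Directions inside the displayed set have $g_i\ge\Delta_0$, and those outside have $g_i\ge t_0w^*$. Using (F1) for the positive part of the support function,
$$W_i\le\frac{M_K+2}{\Delta_0}+\frac M{t_0w^*}.$$
Taking $D_0:=M/t_0$ gives $\Delta_0W_i\le M_K+3$. ∎

### A.5 Proof of Theorem 4.4

Let $\ell:=\log(1/\delta)\ge\log K$, and let $A'$ be a large universal constant. Let $q$ be a pair with dissimilarity $w_2:=w^*-\Delta$, attained by $v_q\in\mathcal V$. Label the optimal arms so that $i^*\notin q$. The triangle inequality through a third arm gives $w_2\ge w^*/2\ge\Delta$. Put
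$$t:=\frac{c_0\Delta}{100},\qquad T:=\{v\in\mathcal V:g_{i^*j^*}(v)\le t\},\qquad r:=\max_{v\in T}|v|,$$
$$I:=\{i\notin p^*:W_i\ge A'R_i\sqrt{\log K}\}.$$

*Step 1: splitting the index.* Define
$$X_1:=\ell\sum_{i\notin p^*}R_i^2,\qquad X_2:=\sum_{i\in I}W_i^2,$$
$$X_3:=\frac{\ell r^2}{t^2}\,\mathbf 1\{r\ge16|v_q|\},\qquad X_4:=\frac{\omega(T)^2}{t^2}\,\mathbf 1\big\{\omega(T)\ge A'\max(r,|v_q|)\big\}.$$
We claim that $HW(\delta)\le C(X_1+X_2+X_3+X_4)$.

The suboptimal arms contribute at most $C(X_1+X_2)$. The pair $q$ contains a suboptimal arm $j$, for which $R_j\ge|v_q|/\Delta$. So, whatever the values of the indicators,
$$(\ell r^2+\omega(T)^2)/t^2\le C(X_1+X_3+X_4).$$

Now consider $i^*$ and a direction $v$, and write $g:=g_{i^*}(v)$. If the minimum defining $g$ is attained at a suboptimal $j$, then $g\ge g_j(-v)$. If it is attained at $j^*$, then $v':=v^*+(t/g)(v-v^*)$ lies in $T$, and $v/g=(v'-v^*)/t+v^*/g$. Therefore
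$$\phi_{i^*}(x)\le\max\Big\{\max_{j\notin p^*}\phi_j(-x),\ \frac{h_T(x)-\langle v^*,x\rangle+|\langle v^*,x\rangle|}t\Big\},$$
and $R_{i^*}\le\bar R:=\max\{\max_{j\notin p^*}R_j,\,3r/t\}$. By (F1),
$$W_{i^*}\le\max\Big\{\max_{j\notin p^*}W_j,\ \frac{\omega(T)+r}t\Big\}+\bar R\sqrt{2\log K}.$$
The same holds for $j^*$, and the claim follows. It now suffices to prove the theorem with each $X_k$ in place of $HW(\delta)$, and to use the largest.

*Step 2: the term $X_1$.* Keep the original seminorm and means. For a suboptimal $i$, let $v$ attain $R_i$. Moving $\mu_i$ by $2g_i(v)v/|v|^2$, a distance of $2/R_i$, creates a pair with dissimilarity above $w^*$. Lemma A.1(a) gives $cX_1$.

*Step 3: a criterion for sub-instances.* Let $\mathcal G\subset\mathcal V$ be finite and symmetric. Suppose that means $\mu'$ satisfy the following, for a universal $C_1\ge1$:

- (S1) under the seminorm $h_{\mathcal G}$, the pair $p^*$ has value $w'\ge w^*/2$, and every other pair has value at most $w'-4t$;
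- (S2) $w'-\langle v,\mu_i'-\mu_j'\rangle\ge g_{ij}(v)/8-3\Delta$ for all $v\in\mathcal G$ and $i\ne j$;
- (S3) $\|\mu_i'-\mu_j'\|\le C_1w^*$ for all $i,j$.

Set $\|\cdot\|':=\max\{h_{\mathcal G},\|\cdot\|/(4C_1)\}$. By (S3), the added directions give each pair a value of at most $w^*/4$. So (S1) persists, and (S2) holds for these directions because $g_{ij}\le2w^*$. Since (S2) is affine in $v$, it holds on all of $\mathcal V'$.

If $g_i(v)\le48\Delta$, then $g_i'(v)\ge4t\ge c\,g_i(v)$. Otherwise, (S2) gives $g_i'(v)\ge g_i(v)/16$. Thus $(\|\cdot\|',\mu')$ is a $\kappa$-sub-instance for a universal $\kappa$.

*Step 4: the term $X_2$.* For each arm $k$ and each $m\ge1$, let
$$r_{k,m}:=2^{-m}R_k,\qquad\mathcal D_{k,m}:=\{v/|v|:v\in\mathcal V,\ |v|\ge r_{k,m}\,g_k(v)\}.$$
Then $r_{k,m}\,\omega(\mathcal D_{k,m})\le W_k$. For $Q\subseteq\mathcal V$, let $\widehat Q$ be the set of unit directions of its nonzero elements, and put
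$$\phi_k^Q(x):=\sup_{v\in Q\cup\{0\}}\langle v,x\rangle/g_k(v).$$
Each nonzero $v\in\mathcal V$ has $|v|/g_k(v)\in(r_{k,m},2r_{k,m}]$ for some $m$. By (F1), the support function of $\mathcal D_{k,m}\cap\widehat Q$ has mean absolute deviation at most $1$. Summing these deviations over $m$,
$$\mathbb E\,\phi_k^Q(G)\le2\sup_mr_{k,m}\,\omega(\mathcal D_{k,m}\cap\widehat Q)+2R_k .\tag{6}$$

For $i\in I$, inequality (6) with $Q=\mathcal V$ yields $m_i$ such that $T_i:=\mathcal D_{i,m_i}$ satisfies $r_{i,m_i}\,\omega(T_i)\ge W_i/4$. In particular, $\omega(T_i)\ge A$. Apply Theorem 4.5 to $T_i$ and to the family of all sets $\pm\mathcal D_{k,m}$, listed so that these have index at most $2Km$. We obtain $T_i'$ and $\pi_i$.

For each $e\in T_i'$, choose $v\in\mathcal V$ with direction $e$ and $|v|\ge r_{i,m_i}g_i(v)$. Let $\mathcal G$ consist of these vectors for all $i\in I$, the vector $v^*$, and their negatives. The set $\widehat{\mathcal G}$ is a union of at most $2K$ sets, each a singleton or some $\pm T_i'$. By Item 2 and (F1),
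$$\omega(\mathcal D_{k,m}\cap\widehat{\mathcal G})\le\epsilon\,\omega(\mathcal D_{k,m})+A\sqrt{\log(2Km+1)}+\sqrt{2\log(2K)} .$$
For $k\in I$ and $A'$ large, (6) now gives
$$\mathbb E\,\phi_k^{\mathcal G}(G)\le2\epsilon W_k+CAR_k\sqrt{\log K}\le3\epsilon W_k .$$

Both $\phi_k^{\mathcal G}$ and $\phi_k$ are $R_k$-Lipschitz. So the set $\{x:\phi_k^{\mathcal G}(\pm x)\le4\epsilon W_k,\ \phi_k(x)\le2W_k\}$ has Gaussian measure at least $0.99$. Let $\zeta_k$ have law $\gamma$ conditioned on it, independently over $k\in I$. Put $\xi_k:=\zeta_k/(16\epsilon W_k)$ for $k\in I$, put $\xi_k:=0$ otherwise, and set $\mu_k':=\mu_k+\xi_k$. Then
$$|\langle v,\xi_k\rangle|\le g_k(v)/4\quad\text{for }v\in\mathcal G,\qquad\|\xi_k\|\le2w^*\phi_k(\xi_k)\le w^*/(4\epsilon).\tag{7}$$
The pair $p^*$ keeps the value $w^*$. By (1) and (7), every other pair has $\langle v,\mu_i'-\mu_j'\rangle\le w^*-g_{ij}(v)/2$ on $\mathcal G$. Hence (S1)–(S3) hold.

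Now replace the law of one $\zeta_i$ by $\pi_i$. By Item 1, some $v\in\mathcal G$ has
$$\langle v,\xi_i\rangle\ge\frac{r_{i,m_i}\,g_i(v)\,c_0\,\omega(T_i)}{16\epsilon W_i}\ge2g_i(v).$$
Choose $j$ with $g_{ij}(v)=g_i(v)$. By (7) and (1), $|\langle v,\xi_j\rangle|\le g_j(-v)/4\le g_i(v)/4$. Therefore
$$\|\mu_i'-\mu_j'\|'\ge w^*-g_i(v)+2g_i(v)-g_i(v)/4>w^*,$$
and $p^*$ is not optimal. Lemma A.1(b) gives $cX_2$.

*Step 5: the terms $X_3$ and $X_4$.* Let $T'\subseteq T$ be finite and nonempty, and let $\mathcal G:=T'\cup(-T')\cup\{\pm v_q\}$. We change only arm $i^*$:
$$\mu_{i^*}':=\bar\mu+\xi,\qquad\bar\mu:=\mu_{j^*}+\frac{w_2-2t}{w^*}\,\theta^* .$$
Call $\xi$ *admissible* if $|\langle v,\xi\rangle|\le\Delta/6$ for all $v\in T$ and $|\langle v_q,\xi\rangle|\le t/2$. For admissible $\xi$, the following hold under $h_{\mathcal G}$.

- Pairs without $i^*$ have value at most $w_2$, and $q$ has value $w_2$.
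- The point $\bar\mu$ lies between $\mu_{i^*}$ and $\mu_{j^*}$, so $\|\bar\mu-\mu_k\|\le w_2$ for suboptimal $k$. Hence $\pm v_q$ give $\{i^*,k\}$ at most $w_2+t/2$, and give $p^*$ less than $w_2$.
- For $v\in T'$, we have $\langle v,\bar\mu-\mu_{j^*}\rangle\in[w_2-3t,\,w_2-2t]$. Hence $\langle-v,\mu_{i^*}'-\mu_k\rangle\le3t+\Delta/6<w_2$ for all $k\ne i^*$.
- For $v\in T'$ and suboptimal $k$, we have $\langle v,\mu_k-\mu_{j^*}\rangle\ge w^*-t-w_2=\Delta-t$. Hence $\langle v,\mu'_{i^*}-\mu_{j^*}\rangle$ exceeds $\langle v,\mu'_{i^*}-\mu_k\rangle$ by at least $\Delta-t$.

For any $v\in\mathcal V$, the point $v^*+\frac t{2w^*}(v-v^*)$ lies in $T$. So $\|\xi\|\le\frac{4w^*}t\cdot\frac\Delta6$, which gives (S3). We draw two conclusions.

- If $h_{T'}(\xi)\ge8t$, then $w'\ge w_2+5t$ and (S1) holds. Also, $w'\ge w^*-\Delta$ and $|\langle v,\mu_{i^*}'-\mu_{i^*}\rangle|\le2\Delta$ on $\mathcal G$, so (S2) holds. We obtain a sub-instance.
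- If $h_{T'}(\xi)\le t$, then $p^*$ has value below $w_2$, also under $\|\cdot\|'$. So $p^*$ is not optimal.

Suppose $X_3>0$. Take $T':=\{u\}$, where $u\in T$ and $|u|=r$. The vectors $\xi=8tu/r^2$ and $\xi=0$ are admissible, and fall into the first and the second case respectively. Their distance is $8t/r$, so Lemma A.1(a) gives $cX_3$.

Suppose $X_4>0$. Apply Theorem 4.5 to $T/r$, with $S_1=T/r$ and
$$\mathcal E:=\{x:h_T(\pm x)\le2\omega(T),\ |\langle v_q,x\rangle|\le c_0\omega(T)/16\}.$$
For $A'$ large, (F1) gives $\gamma(\mathcal E)\ge0.999$. Rescale the resulting set to obtain $T'\subseteq T$. Let $\alpha:=8t/(c_0\omega(T))$, so that $\xi=\alpha\zeta$ is admissible for every $\zeta\in\mathcal E$.

If $\zeta\sim\pi$, then $h_{T'}(\xi)\ge8t$ by Item 1. By Item 2 and (F1), the set $\mathcal E\cap\{h_{T'}\le c_0\omega(T)/8\}$ has Gaussian measure at least $0.99$, and on it $h_{T'}(\xi)\le t$. Lemma A.1(b), with $\pi$ defining the prior and the conditioned Gaussian defining the alternative, gives $cX_4$. ∎
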